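# Secrecy Is Cheaper than Uniformity: An Exact Test-Time Privacy Frontier for Open-Weight Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time privacy asks that someone holding a model's weights be left to guess at its predictions on protected inputs. Ashiq et al. (2025) pursue this by making the softmax output uniform on those inputs. Is that the cheapest way to leave an adversary guessing? We show that with many classes it is far from cheapest.

Consider a $K$-class linear head on $d$ isotropic features, with a Gaussian prior on its weights. Exact uniformity on more than $d$ generic inputs destroys the classifier. Yet one can release a head that is *exactly independent* of the original predictions on $o(Kd/\ln^2K)$ inputs, and that agrees with the original on almost all fresh inputs. As $K\to\infty$, we determine in closed form the whole tradeoff between leakage and cross-entropy, over all possible releases. A polynomial-time algorithm attains it. At equal cross-entropy, perfect secrecy protects at least $K/(2\ln K)$ times as many inputs as uniformity.

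## 1 Introduction

Suppose a provider plans to publish a classifier for a thousand medical conditions. Before publication, $m$ people whose images are public ask that its diagnoses of them stay hidden. An output filter is useless, because anyone with the weights can delete it.

Ashiq et al. (2025) call this problem *test-time privacy*. They argue that uniform outputs on the protected inputs are optimal for their threat model, and they finetune toward uniformity with a Pareto objective.

A flat softmax and an ignorant adversary are different things, however. Multiplying all logits by a tiny constant makes every output nearly uniform and hides nothing. The attack tables of Ashiq et al. show a related gap: one MNIST network has average top probability 0.137 on the protected set, yet still labels 71% of that set correctly. Exact uniformity does survive rescaling, but it spends $K-1$ linear constraints to hide a label worth only $\ln K$ nats. This suggests the following question:

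> *What does it cost to make the adversary's beliefs uniform, rather than the model's outputs?*

We answer it for a linear head on frozen features, with a Gaussian prior on the weights. Our contributions are:

- The exact asymptotic frontier between leakage and cross-entropy, with a converse for releases of any architecture (Thm. 4.3).
- The exact asymptotic price of uniform outputs, which gives a separation by a factor $K/(2\ln K)$ (Prop. 4.4).
- The threshold $m\asymp Kd/\ln^2K$ for keeping top-1 accuracy under perfect secrecy (Thm. 4.5).
- A polynomial-time algorithm that attains the frontier. Its privacy guarantee is exact even if its Markov chains are stopped early (Thm. 3.3).

## 2 Related Work

**Test-Time Privacy and Model Editing.** Ashiq et al. (2025) bound their Pareto learner's distance from uniformity and its retain loss. They do not bound what its weights reveal about the original predictions. Information-based unlearning (Golatkar et al., 2020) removes the influence of training examples, which is a different secret. For binary classes, Hanneke et al. (2022) and Christiano et al. (2024) determine up to constants when a single tampered prediction can be recovered.

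**Perfect Privacy.** Our problem is of privacy-funnel type (Makhdoumi et al., 2014; Rassouli and Gündüz, 2017). Conditional quantiles are a known way to make data independent of a secret (Rosenblatt, 1952; Johndrow and Lum, 2019; Strack and Yang, 2024). Their distortion is bounded by the sharpened Talagrand inequality of Bai, Wu and Özgür (2020, Thm. 2.3). Prop. 3.2 restates these facts, and we claim no novelty for it.

Our secret takes exponentially many values, and utility is measured on unseen inputs. We know of no earlier matching converse or efficient optimal mechanism in this setting.

**Techniques.** The converse uses the auxiliary Gaussian channel of Ozarow (1980) and the pinning idea of Montanari (2008). The algorithm builds on the exchangeable samples of Besag and Clifford (1989), the Gaussian proposal described by Cotter et al. (2013), and the conductance method of Lovász and Simonovits (1993). The power series in Lemma B.1 goes back to Frieze and Jerrum (1997). Learning a multiclass linear model with fixed $K$ is studied by Thrampoulidis et al. (2020), who also consider class averages, and by Cornacchia et al. (2022).

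## 3 Approaches and Algorithms

**Notation.** The pretrained head $W\in\mathbb R^{K\times d}$ has independent $\mathcal N(0,1)$ entries. Its rows are $w_1,\dots,w_K$. Its entries, in a fixed order, are $W_1,\dots,W_p$, where $p=Kd$. It predicts $y_W(x)=\arg\max_k\langle w_k,x\rangle$.

The protected inputs $X=(x_1,\dots,x_m)$ are unit vectors independent of $W$. Their predictions are $Y=(y_1,\dots,y_m)$. A fresh input is $x$, with prediction $y=y_W(x)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $e_k$ for the standard basis of $\mathbb R^K$, and $\varphi,\Phi$ for the standard normal density and distribution function. For random matrices, let
$$[A,B]=\tfrac1p\,\mathbb E\operatorname{tr}(A^\top B),\qquad \|A\|^2=[A,A],$$
so that $\|W\|=1$. Finally, set
$$L=\ln K,\qquad a=\frac{2mL}{p},\qquad \alpha=\arctan\sqrt a,\qquad \eta=\Big(\frac1K+\frac{L^2}{d}\Big)^{1/2}.$$

**Definition 3.1 (Release).** A *release* is a random object $R$, generated from $(W,X)$ and private randomness, that describes a probabilistic classifier $f_R$.

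- Its *leakage* is $I(R;Y\mid X)$, in nats. It is *secret* if its leakage is zero.
- Its *loss* is $\mathcal L(R)=-\mathbb E\ln f_R(x)_y$.
- Its *accuracy* is $\Pr(\arg\max f_R(x)=y)$, with a fixed rule for ties.

Given $X$ and a secret release, the posterior of each $y_i$ is exactly uniform, whatever computation the adversary performs. Appx. A states the corresponding game.

### 3.1 The Exact Quantile Release

Fix $X$. Let $F_j$ be the conditional distribution function of $W_j$ given $(Y,W_1,\dots,W_{j-1})$, and define
$$U_j=\Phi^{-1}(F_j(W_j)),\qquad j=1,\dots,p. \tag{1}$$
Thus $U$ records where $W$ sits among the heads that make the same protected predictions.

**Proposition 3.2.** *For every fixed $X$, the matrix $U$ is standard Gaussian and independent of $Y$. Moreover,*
$$[U,W]\ \ge\ e^{-H(Y)/p}\ \ge\ K^{-m/p}.$$

*Proof Sketch:* Conditional quantiles are uniform whatever the value of $Y$. The bound follows from a covariance identity and Jensen's inequality. See Appx. B.2.

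**Discussion.** Take $K=1000$, $d=2048$ and $m=10{,}000$. A head that is uniform on this many generic inputs is uniform everywhere. The secret head $U$ has weight correlation at least $0.966$ with $W$.

If some leakage is allowed, we rotate $U$ toward the class sums of the protected inputs. To turn a matrix $V$ into a classifier, project each row onto the ball of radius $\sqrt d$, obtaining rows $\bar v_k$. Let $f^V$ be the softmax of the affine logits
$$z_k=\sqrt{2L}\,\langle\bar v_k,x\rangle-L|\bar v_k|^2/d. \tag{2}$$

> **Algorithm 1: Quantile Release with a Leakage Budget**
>
> **Require:** $W$; $X$; an angle $\beta\in[0,\pi/2)$.
>
> 1. Replace $\beta$ by $\min\{\alpha,\beta\}$.
> 2. Compute $U$ by Eq. (1) or by Alg. 2.
> 3. Set $\hat S=\sqrt{\frac{p}{(1+\eta)m(1+a)}}\ \sum_{i=1}^m e_{y_i}x_i^\top$.
> 4. Set $V=\cos(\alpha-\beta)\,(\cos\beta\;U+\sin\beta\;\hat S)$.
> 5. **Return** $f^V$.

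### 3.2 The Efficient Quantile Release

Eq. (1) involves Gaussian integrals over polyhedra, and approximating them directly would give only approximate secrecy. We instead use ranks among exchangeable samples.

A *$j$-step* from a head $B$ stays put with probability $1/2$. Otherwise it draws a standard Gaussian $G$ and proposes
$$B'_{<j}=B_{<j},\qquad B'_{\ge j}=\cos\tau\;B_{\ge j}+\sin\tau\;G.$$
It moves to $B'$ exactly when $B'$ and $B$ make the same $m$ protected predictions.

> **Algorithm 2: Sampled Quantiles**
>
> **Require:** $W$; $X$; integers $N,T\ge1$; step size $\tau\in(0,1]$.
>
> Set $B\gets W$. For $j=p,p-1,\dots,1$:
>
> 1. Set $z_1\gets B_j$. Then replace $B$ by the result of $T$ $j$-steps from $B$.
> 2. Run $N-1$ independent walks of $T$ $j$-steps from the new $B$. Let $z_2,\dots,z_N$ be the $j$th entries of their endpoints.
> 3. Let $r$ be the rank of $z_1$ among $z_1,\dots,z_N$, breaking ties at random.
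> 4. Let $\tilde U_j$ be the $r$th smallest of $N$ fresh standard normals.
>
> **Return** $\tilde U$.

**Theorem 3.3.** *Fix $X$.*

1. *For all $N,T,\tau$, the output $\tilde U$ is standard Gaussian and exactly independent of $Y$.*
2. *For each $\varepsilon\in(0,1)$, the parameters can be chosen so that $[\tilde U,W]\ge[U,W]-\varepsilon$, using $\operatorname{poly}(m,p,1/\varepsilon)$ real arithmetic operations and random draws.*

*Proof Sketch:* By reversibility, each rank is independent of the state that is carried forward. This is why the entries are processed backward and the old state is discarded. Mixing matters only for utility, where we use convexity of the set of heads with given predictions. See Appx. B.3.

## 4 Theoretical Analysis

We now show that Alg. 1 is optimal, and then compare it with uniformity. We use two assumptions.

**Assumption 4.1.** The inputs $x,x_1,\dots,x_m$ are independent draws from one law on the unit sphere. This law is symmetric under $x\mapsto-x$ and satisfies $\mathbb Ee^{\langle v,x\rangle}\le e^{|v|^2/(2d)}$ for all $v$.

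**Assumption 4.2.** $K\to\infty$ and $d/\ln^2K\to\infty$. Equivalently, $\eta\to0$.

**Discussion.** The uniform laws on the sphere and on $\{\pm d^{-1/2}\}^d$ satisfy Asm. 4.1. That assumption forces $\mathbb Exx^\top=I/d$, since this matrix is at most $I/d$ and has trace one. Asm. 4.2 allows many more classes than features.

**Theorem 4.3 (Privacy–utility frontier).** *Suppose Asms. 4.1 and 4.2 hold. Uniformly in $m\ge1$ and $\beta\in[0,\pi/2)$,*
$$\inf\Big\{\frac{\mathcal L(R)}{\ln K}\ :\ I(R;Y\mid X)\le Kd\,\ln\frac1{\cos\beta}\Big\}=\sin^2\big((\alpha-\beta)_+\big)+o(1),$$
*where $\tan^2\alpha=2m\ln K/(Kd)$. Alg. 1, with Alg. 2 as its subroutine, attains this value in polynomial time. In particular, the optimal loss of a secret release is*
$$\Big(\frac{2m\ln K}{Kd+2m\ln K}+o(1)\Big)\ln K.$$

*Proof Sketch:* The main step shows that cross-entropy divided by $\ln K$ is equivalent to squared error in estimating $W$, up to negligible side information. In squared error, $U$ lies at angle about $\alpha$ from $W$. The class sums are orthogonal to $U$, and rotating toward them by $\beta$ leaks at most $p\ln(1/\cos\beta)$. For the converse, $R$ and $Y$ are two descriptions of one Gaussian matrix, and two accurate descriptions must share information. See Appx. B.4.

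We next price exact uniformity, which is the target of the Pareto learner of Ashiq et al.

**Proposition 4.4 (Price of uniformity).** *Let the inputs be uniform on the sphere, and suppose Asm. 4.2 holds. Among affine softmax heads that are exactly uniform at $x_1,\dots,x_m$, the optimal loss is*
$$\big(\min\{1,m/d\}+o(1)\big)\ln K.$$
*If $m>d$, then almost surely every such head is uniform everywhere.*

*Proof Sketch:* Such a head ignores the span of the differences $x_i-x_1$. That span carries a proportional share of the information about $y$. See Appx. B.5.

**Discussion.** Fix a loss of $\lambda\ln K$ with $0<\lambda<1$. The numbers of inputs that can be protected are
$$m_{\rm uniform}\sim\lambda d,\qquad m_{\rm secret}\sim\frac{\lambda}{1-\lambda}\cdot\frac{Kd}{2\ln K}.$$
The factor $K/(2\ln K)$ has a simple interpretation. Uniformity erases $K$ logits of unit size. Secrecy costs only as much as moving the winning logit, of size $\sqrt{2\ln K}$, back among the others.

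Top-1 accuracy is more fragile than cross-entropy, by one logarithmic factor.

**Theorem 4.5 (Accuracy threshold).** *Suppose Asms. 4.1 and 4.2 hold.*

1. *If $m\ln^2K/(Kd)\to0$ and $d\ge\ln^3K$, then the secret head $U$ has accuracy tending to $1$. So does $\tilde U$, run with $\varepsilon=a$.*
2. *If $m\ln^2K/(Kd)\to\infty$, then every secret release has accuracy tending to $0$.*

*Proof Sketch:* Below the threshold, logits move by less than the gap between the top two. Above it, the protected predictions yield a score that is unusually large for the true class of $x$. A guess independent of those predictions has only a typical score. See Appx. B.6.

## 5 Discussion

For a linear head with many classes, uniform outputs erase much more than is needed to hide the predictions. The number of inputs that can be made uniform is governed by the feature dimension $d$. The number of predictions that can be kept secret is governed by the parameter count $Kd$.

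These results have four limitations.

- Secrecy is relative to the Gaussian prior. We do not cover an adversary with side information about $W$.
- A secret head may be confident on a protected input, although its answer is independent of the original one. We therefore do not address the further concern of Ashiq et al. that a user might act on any confident output.
- Prop. 4.4 concerns edits to the head. Finetuning the features may make uniformity cheaper.
- The frontier is asymptotic, the running time is a large polynomial, and we report no experiments. The exact frontier for fixed $K$ is left open.

# Appendix

## A Secrecy as a Security Game

**Actors.** A provider holds $W$. An adversary with unlimited computation knows the prior, the protected inputs $X$, and the provider's algorithm.

**Game.** The provider publishes $R$. The adversary then takes an action whose payoff depends on $(X,Y)$.

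**Win Condition.** The provider wins if, for every bounded payoff, seeing $R$ does not raise the adversary's optimal expected payoff. A secret release wins, because the adversary could have simulated it from $X$ alone.

## B Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line. Let $\mu$ be the expected maximum of $K$ independent standard normals. We use the standard facts that $\mu^2\le2L$, that $\mu^2/(2L)\to1$, and that this maximum has variance at most one.

### B.1 Helpful Lemmas

These lemmas use Asms. 4.1 and 4.2. Their $o(1)$ terms depend only on $K$ and $d$.

**Lemma B.1.** *Let $q_k=\Pr(y=k\mid W)$, and define $\Xi$ by*
$$\mathbb E[e_yx^\top\mid W]=\tfrac\mu p(W+\Xi).$$
*Let $x'$ be another fresh input, with prediction $y'$, and put $t=\langle x,x'\rangle$.*

*(a) We have $\|\Xi\|\le C\eta$, and*
$$\mathbb E\sum_kq_k^2\le\frac{1+C\eta^2}{K},\qquad \mathbb E[t\,1_{y=y'}]\le(1+C\eta^2)\frac{\mu^2}{p},\qquad \mathbb E[t^21_{y=y'}]\le\frac Cp.$$

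*(b) If $(V,W)$ is independent of $x$, then $|\mathbb E(Vx)_y-\mu[V,W]|\le C\eta\mu\|V\|$.*

*(c) If $(\zeta_1,\dots,\zeta_K,W)$ is independent of $x$, then*
$$\Big|\mathbb E\zeta_y-\frac1K\sum_k\mathbb E\zeta_k\Big|\le C\eta\Big(\frac1K\sum_k\mathbb E\zeta_k^2\Big)^{1/2}.$$

*Proof.* Given $x,x'$, the vectors $g=Wx$ and $g'=Wx'$ are $t$-correlated standard Gaussians. Let $\sigma(t)$ be the probability that they have the same argmax.

Expand the indicators of the events $A_k=\{\arg\max g=k\}$ in Hermite polynomials. This gives $\sigma(t)=\sum_l\sigma_lt^l$, with $\sigma_l\ge0$ and $\sigma_0=1/K$. By symmetry, $\mathbb E[g_k1_{A_k}]=\mu/K$ and $\mathbb E[g_l1_{A_k}]=-\mu/(K(K-1))$ for $l\ne k$. Hence $\sigma_1=\mu^2/(K-1)$.

Gaussian hypercontractivity (Nelson, 1973) gives $\Pr(g,g'\in A)\le\Pr(g\in A)^{2/(1+t)}$ for $t\in[0,1]$. Thus $\sigma(t)\le e^{2Lt}/K$ on $[0,1]$. For $j\ge0$ and $|t|\le1$, it follows that
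$$\sum_{l\ge j}\sigma_l|t|^l\le \frac{e^2}{K}(L|t|)^je^{2L|t|}.$$
Indeed, the sum is at most $(L|t|)^j\sigma(1/L)$ when $|t|\le1/L$, and at most $\sigma(|t|)$ otherwise.

By Asm. 4.1, $\mathbb Et=\mathbb Et^3=0$, $\mathbb Et^2=1/d$, and $\sqrt d\,t$ is $1$-sub-Gaussian. Since $L\le\sqrt d$ eventually, $\mathbb E|t|^ne^{2L|t|}\le Cd^{-n/2}$ for $n\le4$. Taking $j=2,3,0$ in turn gives
$$\mathbb E\sigma(t)=\frac{1+O(\eta^2)}K,\qquad \mathbb E\,t\sigma(t)=\frac{\mu^2}{(K-1)d}+O\Big(\frac{L^3}{Kd^2}\Big),\qquad \mathbb E\,t^2\sigma(t)\le\frac Cp.$$
These yield the three displayed bounds in (a).

Since $\mathbb E(Wx)_y=\mu$, we have $[W,\Xi]=0$. Therefore
$$1+\|\Xi\|^2=\frac p{\mu^2}\,\mathbb E\big|\mathbb E[e_yx^\top\mid W]\big|^2=\frac p{\mu^2}\,\mathbb E\,t\sigma(t)\le1+C\eta^2.$$

Part (b) follows from $\mathbb E(Vx)_y=\mu[V,W+\Xi]$. For (c), apply Cauchy–Schwarz to $\sum_k\mathbb E(q_k-1/K)\zeta_k$, using $\sum_k\mathbb E(q_k-1/K)^2\le C\eta^2/K$. ∎

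**Lemma B.2 (Class sums).** *For $1\le n\le m$, put $a_n=2nL/p=\tan^2\alpha_n$, and*
$$S_n=\sum_{i\le n}e_{y_i}x_i^\top,\qquad \hat S_n=\sqrt{\frac p{(1+\eta)n(1+a_n)}}\;S_n.$$
*For small enough $\eta$,*
$$\|\hat S_n\|\le1,\qquad[\hat S_n,W]\ge\sin\alpha_n-o(1),\qquad\|W-\sin\alpha_n\,\hat S_n\|^2\le\frac1{1+a_n}+o(1).$$

*Proof.* By Lemma B.1(a),
$$\mathbb E|S_n|^2=n+n(n-1)\,\mathbb E[t1_{y=y'}]\le(1+\eta)n(1+a_n).$$
Also $[S_n,W]=n\mu/p$, so $[\hat S_n,W]=\mu\sin\alpha_n/\sqrt{2L(1+\eta)}$. The last claim follows by expanding the square. ∎

**Lemma B.3 (Estimation gives prediction).** *If $(V,W)$ is independent of $x$, then $f^V$ has loss at most $L(\|V-W\|^2+o(1))$.*

*Proof.* The logits in Eq. (2) satisfy $\mathbb E\sum_ke^{z_k}\le K$, by Asm. 4.1. By Jensen's inequality the loss is at most $L-\mathbb Ez_y$.

Apply Lemma B.1(b) to $\bar V$, and Lemma B.1(c) to $\zeta_k=|\bar v_k|^2/d\le1$. This gives
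$$L-\mathbb Ez_y=L\big(1-2[\bar V,W]+\|\bar V\|^2+o(1)\big)=L\big(\|\bar V-W\|^2+o(1)\big).$$
Projection onto a ball is nonexpansive, and $\mathbb E(|w_k|-\sqrt d)^2\le2$. Hence $\|\bar V-W\|\le\|V-W\|+\sqrt{2/d}$. Together with $\|\bar V-W\|\le2$, this proves the claim. ∎

**Lemma B.4 (Prediction gives estimation).** *For every release $R$ there is a random object $R'$, generated from $(R,W,X)$ and fresh randomness, such that*
$$I(R';Y\mid X)\le I(R;Y\mid X)+o(p),\qquad \big\|W-\mathbb E[W\mid R',X]\big\|^2\le\frac{\mathcal L(R)}L+o(1).$$

*Proof.* Let $Z_n$ consist of the first $n$ terms of a sequence of fresh inputs, together with their predictions under $W$. Put
$$\mathcal F_n=\sigma(R,X,Z_n),\qquad M_n=\mathbb E[W\mid\mathcal F_n],\qquad D_n=\|W-M_n\|^2.$$
The numbers $D_n$ are nonincreasing and lie in $[0,1]$. So some $n<K\sqrt d/L$ satisfies
$$\|M_{n+1}-M_n\|^2=D_n-D_{n+1}\le\frac L{K\sqrt d}. \tag{3}$$
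Take $R'=(R,Z_n)$. The fresh inputs are independent of $(R,X,Y)$, so the leakage grows by at most $nL\le K\sqrt d=o(p)$.

Write $D=D_n$, and let $\bar w_k$ be the rows of $M_n$. Then $\|M_n\|^2=[M_n,W]=1-D$. Let $(x,y)$ be the next fresh pair, and put $\rho_k=\Pr(y=k\mid\mathcal F_n,x)$. The posterior minimizes cross-entropy, so $\mathcal L(R)\ge-\mathbb E\ln\rho_y$.

Let $W'$ be a conditionally independent copy of $W$ given $\mathcal F_{n+1}$. Define
$$\theta_k=\mu(w_k+w'_k-\bar w_k),\qquad g_k=\langle\theta_k,x\rangle-\frac{|\theta_k|^2}{2d}.$$
Let $\mathbb Q$ be the law under which $W,W'$ are instead independent posterior draws given $\mathcal F_n$, and $x$ is independent of all of these. The actual law has density $1\{y_W(x)=y_{W'}(x)\}/\rho_{y_W(x)}$ with respect to $\mathbb Q$. By Asm. 4.1,
$$\mathbb E[\rho_ye^{g_y}]\le\sum_k\mathbb E_{\mathbb Q}e^{g_k}\le K.$$
Jensen's inequality now yields
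$$\mathcal L(R)\ge\mathbb Eg_y-L. \tag{4}$$

It remains to compute $\mathbb Eg_y$. The matrices $W$ and $W'$ have the same joint law with $(M_n,x,y)$. So Lemma B.1(b) gives
$$\mathbb E\langle\theta_y,x\rangle=\mu^2\big(2-(1-D)+o(1)\big)=\mu^2(1+D+o(1)).$$
For the quadratic term, use the identity
$$|w+w'-\bar w|^2=|w|^2+|w'|^2-|\bar w|^2+2\langle w-\bar w,w'-\bar w\rangle.$$
Since $\mathbb E|\bar w_k|^4\le\mathbb E|w_k|^4\le3d^2$, Lemma B.1(c) gives
$$\mathbb E|w_y|^2=\mathbb E|w'_y|^2=d(1+o(1)),\qquad \mathbb E|\bar w_y|^2=d(1-D+o(1)).$$
Conditional independence and Eq. (3) give
$$\mathbb E\langle w_y-\bar w_y,w'_y-\bar w_y\rangle=\mathbb E|(M_{n+1}-M_n)_y|^2\le\frac{pL}{K\sqrt d}=o(d).$$
Thus $\mathbb Eg_y=\frac{\mu^2}2(1+D+o(1))$. By Eq. (4), $\mathcal L(R)\ge L(D-o(1))$. ∎

### B.2 Proof of Proposition 3.2

Given $(Y,W_{<j})$, the variable $U_j$ is standard normal and $U_{<j}$ is determined. Hence $U$ is standard Gaussian given $Y$.

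Let $f_j$ be the density of $F_j$. Conditionally on $(Y,W_{<j})$,
$$\mathbb E[W_jU_j]=\int\mathbb E[U_j1_{W_j>z}]\,dz=\int\varphi\big(\Phi^{-1}(F_j(z))\big)\,dz\ \ge\ \mathbb E\,\frac{\varphi(U_j)}{f_j(W_j)}.$$
Remove the conditioning, average over $j$, and apply Jensen's inequality:
$$[U,W]\ge\exp\Big(\frac1p\,\mathbb E\ln\prod_j\frac{\varphi(U_j)}{f_j(W_j)}\Big).$$
If $P_Y$ is the mass function of $Y$, then $\prod_jf_j(W_j)=\prod_j\varphi(W_j)/P_Y(Y)$. Since $U$ and $W$ have the same law, the expected logarithm equals $-H(Y)$. Finally, $H(Y)\le mL$. ∎

### B.3 Proof of Theorem 3.3

**Secrecy.** A $j$-step is reversible for the standard Gaussian law, because the proposal is reversible and the acceptance rule is symmetric.

Suppose that at the start of round $j$ the state $B$ is standard Gaussian and independent of $\tilde U_{>j}$. Let $B^+$ be the new state, which is also standard Gaussian. By reversibility, given $B^+$, the old state and the $N-1$ endpoints are i.i.d. So $r$ is uniform and independent of $B^+$. Hence $\tilde U_j$ is standard normal and independent of $B^+$.

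The pair $(B^+,\tilde U_j)$ depends only on $B$ and fresh randomness, so it is independent of $\tilde U_{>j}$. By induction, $\tilde U$ is standard Gaussian and independent of the final state. That state determines $Y$, which proves part 1.

**Mixing.** For $s\in(0,1/4)$, choose
$$N=\lceil1/s\rceil,\qquad\tau=\frac{s^2}{32mK^2},\qquad T=\lceil2^{16}\tau^{-4}\ln(1/s)\rceil.$$
Fix a round $j$ and condition on $(Y,B_{<j})$. The law $\omega$ of $B_{\ge j}$ is a standard Gaussian restricted to a convex set $\mathcal C$. Let $P$ be the $j$-step kernel on $\mathcal C$. We use two published results.

- (Brascamp and Lieb, 1976.) Gaussian convolution preserves log-concavity. A standard Gaussian restricted to a convex set satisfies $\operatorname{Var}u\le\mathbb E|\nabla u|^2$ for Lipschitz $u$.
- (Lovász and Simonovits, 1993, Cor. 1.5.) Let $P$ be lazy and reversible, with atomless stationary law $\omega$. Suppose $\int_AP(w,A^c)\,d\omega\ge\kappa(\omega(A)-s)$ whenever $s<\omega(A)\le1/2$. Then any start $\omega_0\le M\omega$ is within total variation distance $Ms+M(1-\kappa^2/2)^n$ of $\omega$ after $n$ steps.

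Let $\mathcal G\subseteq\mathcal C$ be the set of points whose proposal lands in $\mathcal C$ with probability at least $7/8$. That probability is log-concave in the starting point, so $\mathcal G$ is convex.

Without the conditioning, each difference of two logits at $x_i$ has correlation at least $\cos\tau$ with its proposed value. It therefore changes sign with probability at most $\tau$. A union bound and Markov's inequality give $\mathbb E\,\omega(\mathcal G^c)\le8mK^2\tau$. Hence $\omega(\mathcal G^c)\le s/4$ with probability at least $1-s$. Assume this event.

Take $A\subseteq\mathcal C$ with $s<\omega(A)\le1/2$, and split $\mathcal G$ into three sets:

- $A_1$ contains the points of $A\cap\mathcal G$ whose proposal lands in $\mathcal C\setminus A$ with probability below $1/8$.
- $A_2$ contains the points of $\mathcal G\setminus A$ whose proposal lands in $A$ with probability below $1/8$.
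- $A_3$ is the rest of $\mathcal G$.

Proposals from $w\in A_1$ and $w'\in A_2$ differ by more than $1/2$ in total variation. By Pinsker's inequality they differ by at most $|w-w'|/(2\tan\tau)$. So $|w-w'|\ge\tau$.

Apply the variance inequality on $\mathcal G$ to $\min\{1,\operatorname{dist}(\cdot,A_1)/\tau\}$. This gives $\omega(A_3)\ge\tau^2\omega(A_1)\omega(A_2)$. Either $\omega(A_3)\ge\omega(A)/4$, or else $\omega(A_1)\ge\omega(A)/2$ and $\omega(A_2)\ge1/4$. In both cases $\omega(A_3)\ge\tau^2\omega(A)/8$.

Every point of $A_3$ crosses the cut with probability at least $1/16$, and the flows in the two directions are equal. So we may take $\kappa=\tau^2/256$. For any set $A$ of positive measure, starting from $\omega_0=\omega(\cdot\mid A)$ now gives
$$\operatorname{Var}_\omega(P^T1_A)=\omega(A)\big(\omega_0P^{2T}(A)-\omega(A)\big)\le s+e^{-T\kappa^2}\le2s. \tag{5}$$

**Utility.** At the start of round $j$ we still have $B_{\le j}=W_{\le j}$. So $z_1=W_j$, and the first marginal of $\omega$ has distribution function $F_j$.

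Let $\hat F$ and $\hat\Phi$ be the empirical distribution functions of the $z_l$ and of the fresh normals. By exchangeability, $r$ is independent of the order statistics. Therefore
$$\mathbb EW_j\tilde U_j=\mathbb E\int_0^1\hat F^{-1}\hat\Phi^{-1},\qquad \mathbb EW_jU_j=\mathbb E\int_0^1F_j^{-1}\Phi^{-1}. \tag{6}$$
The $z_l$ are i.i.d. given $B^+$. By Eq. (5), and allowing for the exceptional event,
$$\mathbb E(\hat F(z)-F_j(z))^2\le1/N+3s\le4s.$$
Also $\mathbb E\hat F(z)=\mathbb EF_j(z)=\Phi(z)$. Hence
$$\mathbb E|\hat F(z)-F_j(z)|\le2\min\{\sqrt s,\Phi(-|z|)\}\le2s^{1/4}\Phi(-|z|)^{1/2}.$$
Integrating in $z$ gives $\mathbb E\int_0^1|\hat F^{-1}-F_j^{-1}|\le Cs^{1/4}$. Gaussian fourth moments give $\mathbb E\int_0^1|\hat F^{-1}-F_j^{-1}|^4\le48$. By Hölder's inequality,
$$\mathbb E\int_0^1|\hat F^{-1}-F_j^{-1}|^2\le Cs^{1/6}.$$
The same argument applies to $\hat\Phi$ and $\Phi$. By Cauchy–Schwarz, the two quantities in Eq. (6) differ by at most $Cs^{1/12}$. Take $s=(\varepsilon/C)^{12}$ and average over $j$. The algorithm makes $pNT$ steps, each costing $O(mp)$. ∎

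### B.4 Proof of Theorem 4.3

**Achievability.** Predict $y_{n+1}$ with the head $f^V$ for $V=\sin\alpha_n\hat S_n$, taking $V=0$ when $n=0$. The chain rule and Lemmas B.2 and B.3 give
$$H(Y\mid X)\le L\sum_{n=0}^{m-1}\Big(\frac1{1+a_n}+o(1)\Big)\le\frac p2\ln(1+a)+\delta p(1+a),$$
where $\delta=o(1)$ does not depend on $m$. By Prop. 3.2 and Jensen's inequality over $X$,
$$[U,W]\ge\frac{e^{-\delta(1+a)}}{\sqrt{1+a}}\ge\cos\alpha-\sqrt\delta.$$
The last step uses $1-e^{-u}\le\sqrt u$. By Thm. 3.3 with $\varepsilon=1/K$, everything below also holds for $\tilde U$.

We may assume $\beta\le\alpha$. Put $V_0=\cos\beta\,U+\sin\beta\,\hat S$. The matrix $U$ is centered and independent of $(X,Y)$. So Lemma B.2 gives
$$\|V_0\|\le1,\qquad[V_0,W]\ge\cos(\alpha-\beta)-o(1).$$
Gaussians maximize differential entropy for a given second moment. Hence
$$I(V_0;Y\mid X)=h(V_0\mid X)-h(\cos\beta\,U)\le p\ln\frac1{\cos\beta}.$$
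Finally, $\|W-\cos(\alpha-\beta)V_0\|^2\le\sin^2(\alpha-\beta)+o(1)$, and Lemma B.3 bounds the loss.

**Converse.** Let $R$ meet the leakage budget, and take $R'$ from Lemma B.4. Put
$$D=\|W-\mathbb E[W\mid R',X]\|^2,\qquad v=\|W-\mathbb E[W\mid Y,X]\|^2.$$
Lemmas B.4 and B.2 give $D\le\mathcal L(R)/L+o(1)$ and $v\le\cos^2\alpha+o(1)$.

Following Ozarow, fix $b>0$ and set $\Gamma=\sqrt b\,W+G$, with $G$ an independent standard Gaussian. The maximum-entropy bound gives
$$I(R';\Gamma\mid X)=h(\Gamma)-h(\Gamma\mid R',X)\ge\frac p2\ln\frac{1+b}{1+bD},$$
$$I(R';\Gamma\mid Y,X)\le h(\Gamma\mid Y,X)-h(G)\le\frac p2\ln(1+bv).$$
By the chain rule, $I(R';\Gamma\mid X)\le I(R';Y\mid X)+I(R';\Gamma\mid Y,X)$. Therefore
$$e^{-o(1)}\cos^2\beta\le\frac{(1+bD)(1+bv)}{1+b}.$$

Suppose the claimed lower bound failed by a fixed amount along some sequence. Pass to a subsequence on which $\alpha$, $\beta$ and $D$ converge, and keep the same names for the limits. Write $D=\sin^2\chi$ with $\chi\in[0,\pi/2]$. For every $u=1+b>1$,
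$$\cos^2\beta\le\frac{(\cos^2\chi+u\sin^2\chi)(\sin^2\alpha+u\cos^2\alpha)}u.$$
If $\chi<\alpha$, let $u\to\tan\alpha/\tan\chi\in(1,\infty]$. The right side tends to $\cos^2(\alpha-\chi)$, so $\beta\ge\alpha-\chi$. Thus $\chi\ge(\alpha-\beta)_+$ in all cases, which is a contradiction. ∎

### B.5 Proof of Proposition 4.4

**Upper bound.** For $m>d$, use the zero head. For $m\le d$, let $\Pi$ project onto the orthogonal complement of the $x_i$, and use the logits $\mu W\Pi x$. These vanish on every protected input.

Condition on $(X,x)$ and average over $W$. The logit of class $y$ has mean $\mu^2|\Pi x|^2$. By Jensen's inequality, the log-partition function has mean at most $L+\mu^2|\Pi x|^2/2$. So the loss is at most $L-\frac{\mu^2}2(1-m/d)$.

**Lower bound.** The span of the vectors $x_i-x_1$ almost surely has dimension $r=\min\{m-1,d\}$. Write $x=x_\parallel+x_\perp$ relative to this span. Moving within the span shifts all logits of a feasible head equally, so its output depends only on $x_\perp$.

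If $m>d$, the output is therefore constant, and hence uniform. If $r=0$, there is nothing to prove. Otherwise put $u=x_\parallel/|x_\parallel|$, which is independent of $x_\perp$ given $(W,X)$. Then
$$\mathcal L(R)\ge H(y\mid x_\perp,W,X)\ge I(y;u\mid x_\perp,W,X)\ge I(y;u\mid W,X).$$
By Lemma B.1(a), $H(y\mid W,X)\ge-\ln\mathbb E\sum_kq_k^2\ge L-o(1)$.

Now predict $y$ from $u$ with the logits $cWu$, where $c=\mu\,\mathbb E|x_\parallel|$. Since $\mathbb E(Wu)_y=\mu\,\mathbb E\langle u,x\rangle=c$, the calculation used for the upper bound gives $H(y\mid u,W,X)\le L-c^2/2$. Hence $\mathcal L(R)\ge c^2/2-o(1)$.

Finally, $|x_\parallel|^2$ has mean $r/d$ and variance $O(1/d)$. So $c^2/2=(r/d+o(1))L$. ∎

### B.6 Proof of Theorem 4.5

**Part 1.** Here $aL\to0$ and $\eta^2L=O(1)$. Prop. 3.2 gives $\|U-W\|^2\le a$. For $\tilde U$ the bound is $3a$, and the rest of the proof is the same.

Let $y'=y_U(x)$ and $\Delta=(Wx)_y-(Wx)_{y'}\ge0$. Since $(Ux)_{y'}\ge(Ux)_y$,
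$$\Delta\le((W-U)x)_y-((W-U)x)_{y'}.$$
Both $W$ and $U$ are standard Gaussian, so Lemma B.1(b) applies with either one as the pretrained head. This gives
$$\mu\,\mathbb E\Delta\le\mu^2\big(\|W-U\|^2+C\eta\|W-U\|\big)\to0.$$
The gap between the two largest entries of $g=Wx$ satisfies
$$\Pr(\mathrm{gap}>u)=K\!\int\varphi(z+u)\Phi(z)^{K-1}dz=\mathbb Ee^{-u\max_kg_k-u^2/2}\ge e^{-u\mu-u^2/2}.$$
If $y'\ne y$, then $\Delta\ge\mathrm{gap}$. Taking $u=\delta/\mu$ for a fixed $\delta>0$ gives
$$\Pr(y'\ne y)\le\delta+\frac{\delta^2}{2\mu^2}+\frac{\mu\,\mathbb E\Delta}\delta=\delta+o(1).$$
Since $\delta$ is arbitrary, the accuracy tends to one.

**Part 2.** Put $n=\min\{m,\lfloor p/(2L)\rfloor\}$, $\Lambda=S_nx$ and $\lambda=n\mu^2/p$. The hypothesis implies $n/p=o(\lambda^2)$.

Let $\hat y$ be the prediction of a secret release at $x$. Given $(X,x)$, it is independent of $Y$, and hence of $\Lambda$. By symmetry among the classes, $\mathbb E[\Lambda_k^2\mid X,x]$ does not depend on $k$. So, by Lemma B.2,
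$$\mathbb E\Lambda_{\hat y}^2=\frac{\mathbb E|S_n|^2}p\le\frac{3n}p=o(\lambda^2).$$
Thus $\Lambda_{\hat y}/\lambda\to0$ in probability.

We now show that $\Lambda_y/\lambda\to1$ in probability. Given $(W,x)$, the score $\Lambda_y$ is a sum of $n$ i.i.d. terms, and its mean is
$$\frac\lambda\mu\big((Wx)_y+(\Xi x)_y\big).$$
Its expected conditional variance is at most $Cn/p=o(\lambda^2)$, by Lemma B.1(a). Also $(Wx)_y/\mu\to1$ in probability.

It remains to control $(\Xi x)_y$. Let $\xi_k$ be the rows of $\Xi$. Markov's inequality gives $\frac1K\sum_k\Pr(|\xi_k|^2>\eta d)\le C\eta$. By Lemma B.1(c), $\Pr(|\xi_y|^2>\eta d)\to0$. Over the rows with $|\xi_k|^2\le\eta d$, Asm. 4.1 gives
$$\mathbb E\max_k|\langle\xi_k,x\rangle|\le\sqrt{2\eta\ln(2K)}=o(\mu).$$
So $(\Xi x)_y/\mu\to0$ and $\Lambda_y/\lambda\to1$ in probability. Since $\Lambda_{\hat y}/\lambda\to0$, we conclude that $\Pr(\hat y=y)\to0$. ∎
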